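# The Distance from Compact Sets to Approximate Subdifferentials of Lipschitzian Functions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

Henrion showed that, once one dimension is added to the space, every compact subset of $\mathbb R^n$ is a limit of approximate subdifferentials of equi-Lipschitzian functions. We determine how badly this fails without the added dimension. Every nonempty compact subset of $\mathbb R^n$ with at most $n+1$ connected components is the approximate subdifferential of a Lipschitzian function on $\mathbb R^n$. For compact subsets of the Euclidean unit ball with at most $m\ge n+1$ components, the largest Hausdorff distance to such subdifferentials equals, up to universal factors,
$$\min\Big\{1,\sqrt{\tfrac1n\log\tfrac{m}{n+1}}\Big\}.$$
For $m=n+2$ it is exactly $1/(2n)$. No choice of norm removes the gap: the dual unit ball of every nonzero finite-dimensional normed space contains a finite set whose distance to all such subdifferentials exceeds a universal positive constant.

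## 1. INTRODUCTION

The approximate (or limiting) subdifferential of Mordukhovich [14] and Ioffe [12] need not be convex, so it is natural to ask which shapes it can take. Henrion [10, 11] found that there is hardly any restriction if one more variable is allowed. By [11, Theorem 2.1], for a nonempty weakly compact subset $K$ of a Hilbert space $\mathscr H$, the set $\{0\}\times K$ is a Kuratowski–Painlevé limit of approximate subdifferentials of functions on $\mathbb R\times\mathscr H$ with a common Lipschitz modulus. On the real line, by contrast, the approximate subdifferential of a continuous function has at most two components ([11, Theorem 2.2]; see also [3]). The line is treated in [11] as an exception, since Cantor sets already occur in the plane.

Other work has added to the stock of examples. Borwein, Borwein, and Wang [2] showed that in two or more variables the approximate and Clarke subdifferentials may differ almost everywhere. Daniilidis, Deville, and Tapia-García [7] realized every compact connected subset of $\mathbb R^n$ with nonempty interior, without an additional variable and even by a differentiable locally Lipschitzian function. In the opposite direction, the limiting gradients of a semiconcave function at a point are known to lie on the boundary of their convex hull [5]. General Lipschitzian functions do not obey this rule, and we know of no published quantitative obstruction for them in dimension $n\ge2$.

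We show that the restriction found on the line is the case $n=1$ of a phenomenon present in every dimension, and we measure its size. Sets with at most $n+1$ components can always be realized (Theorem 2.1). For more components we find the order of the worst approximation error, for all dimensions and all numbers of components (Theorem 2.2), and its exact value for $n+2$ components (Theorem 2.3). With no bound on the number of components, the worst error lies between two positive universal constants, whatever the dimension and the norm (Theorem 2.4).

Throughout, $X$ is a real normed space of finite dimension $n\ge1$, and $B^*$ is the closed unit ball of $X^*$. The space $\mathbb R^n$ carries the Euclidean norm $|\cdot|$, has closed unit ball $B$, and is identified with its dual. For a locally Lipschitzian $f\colon X\to\mathbb R$, the Dini and approximate subdifferentials are
$$\partial^-f(x)=\Big\{p\in X^*\ \Big|\ \langle p,u\rangle\le\liminf_{t\downarrow0}\frac{f(x+tu)-f(x)}t\quad\forall u\in X\Big\},$$
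$$\partial_af(x)=\{\lim p_k\mid p_k\in\partial^-f(x_k),\ x_k\to x\}.$$
We write $d_H$ for the Hausdorff distance in $X^*$.

DEFINITION 1.1. For a nonempty compact set $K\subseteq X^*$ put
$$D(K)=\inf\{d_H(K,\partial_af(0))\mid f\colon X\to\mathbb R\text{ locally Lipschitzian}\}.$$
For $X=\mathbb R^n$, let $\delta(n,m)$ be the supremum of $D(K)$ over all nonempty compact $K\subseteq B$ with at most $m$ connected components.

For nonempty compact subsets of a fixed ball in $X^*$, Kuratowski–Painlevé convergence coincides with convergence in $d_H$. Hence $D(K)>0$ rules out an approximation as in [11, Theorem 2.1] by functions on $X$ itself.

We need only the following standard facts from subdifferential calculus (see [16, Theorems 9.13, 10.1, and 10.6]).

LEMMA 1.1. *Let $f\colon X\to\mathbb R$ be locally Lipschitzian.*

1. *The multifunction $\partial_af$ is upper semicontinuous and has nonempty compact values.*
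2. *If $t\mapsto f(y+td)-\alpha t$ has a local minimum at $t_0$, then $\langle p,d\rangle=\alpha$ for some $p\in\partial_af(y+t_0d)$.*

## 2. RESULTS

All upper bounds come from one construction. As in [11], we take a minimum of linear forms, but here the coefficients drift as the origin is approached. Slow drift of this kind is familiar from examples such as $x\sin\log\log(1/|x|)$.

LEMMA 2.1. *Let $L_1,\dots,L_m\subseteq X^*$ be nonempty compact connected sets with union $L$. Let $A$ consist of those $p\in L$ for which there is $v\in X\setminus\{0\}$ with*
$$\max_{q\in L_i}\langle q,v\rangle\ge\langle p,v\rangle\qquad(i=1,\dots,m).\tag{1}$$
*Then $A\subseteq\partial_af(0)\subseteq L$ for some Lipschitzian $f\colon X\to\mathbb R$.*

*Proof.* The statement does not depend on the norm, so let $X=\mathbb R^n$. The set $A$ is nonempty, because it contains the minimizers on $L$ of any nonzero linear form. Choose a sequence $(p_k)$ in $A$ that has every point of $A$ as a cluster point. Let $p_k\in L_{i_k}$, and let $v_k$ be a unit vector satisfying (1) for $p_k$. Put $b^k_{i_k}=p_k-v_k/(2k)$. For $i\ne i_k$ choose $b_i^k\in L_i$ with $\langle b_i^k,v_k\rangle\ge\langle p_k,v_k\rangle$. Then
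$$\langle b^k_{i_k},v_k\rangle<\langle b_i^k,v_k\rangle\qquad(i\ne i_k).\tag{2}$$

Both $b_i^k$ and $b_i^{k+1}$ lie in the open connected set $\{q\mid\operatorname{dist}(q,L_i)<1/k\}$. Join them within this set by a $\mathscr C^1$ path that is constant near its ends. Running through these paths slowly enough, we obtain numbers $0=s_1<s_2<\cdots$ tending to infinity and $\mathscr C^1$ curves $a_i\colon\mathbb R\to\mathbb R^n$, constant on $(-\infty,0]$, such that $a_i=b_i^k$ near $s_k$ and
$$\operatorname{dist}(a_i(s),L_i)<1/k,\qquad|a_i'(s)|\le1/k\qquad(s_k\le s\le s_{k+1}).$$
Define
$$g_i(x)=\langle a_i(-\log|x|),x\rangle\quad(x\ne0),\qquad g_i(0)=0,\qquad f=\min_ig_i.$$
For $x\neq0$ and $s=-\log|x|$ we have $|\nabla g_i(x)-a_i(s)|\le|a_i'(s)|$. Thus the $g_i$ and $f$ are Lipschitzian, and $\operatorname{dist}(\nabla g_i(x),L_i)\to0$ as $x\to0$.

If $x\ne0$ and $f(x)=g_i(x)$, then $f\le g_i$ gives $\partial^-f(x)\subseteq\{\nabla g_i(x)\}$. If $p\in\partial^-f(0)$, then $f\le g_1$ gives $\langle p,u\rangle\le\liminf_{s\to\infty}\langle a_1(s),u\rangle$ for all $u$. Using this for $u$ and $-u$, we get $a_1(s)\to p$, so $p\in L_1$. Together these observations prove $\partial_af(0)\subseteq L$.

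By (2), $f$ agrees with $\langle b^k_{i_k},\cdot\rangle$ near $e^{-s_k}v_k$. Hence every cluster point of $(p_k)$ belongs to $\partial_af(0)$. ∎

THEOREM 2.1. *If a nonempty compact set $K\subseteq X^*$ has at most $n+1$ connected components, then $K=\partial_af(0)$ for some Lipschitzian $f\colon X\to\mathbb R$.*

*Proof.* Apply Lemma 2.1 to the components of $K$. Given $p\in K$, select one point from each component not containing $p$. These are at most $n$ points, so they lie in a hyperplane $\{q\mid\langle q,v\rangle=\beta\}$ with $v\neq0$. After changing the signs of $v$ and $\beta$ if necessary, $\beta\ge\langle p,v\rangle$. Then (1) holds, and so $A=K$. ∎

With more components, the selected points may surround $p$. Let $r(n,N)$ be the supremum of the radii of Euclidean balls, with arbitrary centres, that are contained in the convex hull of $N$ points of $B$.

PROPOSITION 2.1. *For $m\ge2$ one has $\delta(n,m)\le r(n,m-1)/2$. Moreover, for any norm on $X$, every nonempty compact $K\subseteq B^*$ satisfies $D(K)\le1/2$.*

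*Proof.* Put $r=r(n,m-1)$. Let $K\subseteq B$ have components $K_i$, at most $m$ in number. By Theorem 2.1 we may assume that there are at least two. Apply Lemma 2.1 to the sets $L_i=K_i+(r/2)B$.

Given $p\in K_j$, choose $q_i\in K_i$ for $i\ne j$. There is a unit vector $v$ with $\langle q_i-p,v\rangle\ge-r$ for all $i\ne j$. Otherwise the convex hull of the $q_i$ would contain a ball about $p$ of radius greater than $r$. Consequently
$$\langle q_i+\tfrac r2v,v\rangle\ge\langle p-\tfrac r2v,v\rangle\qquad(i\neq j),$$
and $p-\frac r2v\in A\subseteq\partial_af(0)$. Since also $\partial_af(0)\subseteq K+(r/2)B$, we get $D(K)\le r/2$.

For the second assertion, take a finite $\eta$-net of $K$. Move each of its points by at most $1/2$ onto the sphere $\{\|q\|=1/2\}$. Apply Lemma 2.1 to the resulting singletons. Supporting hyperplanes of $\frac12B^*$ show that $A=L$. Hence $D(K)\le1/2+\eta$ for every $\eta>0$. ∎

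We turn to lower bounds, which have to hold for all locally Lipschitzian functions. The starting point is that, along a segment, slopes cannot jump upward across a gap. This is a form of the intermediate value property in [11, Proposition 2.1], and the proof uses the same minimization argument.

LEMMA 2.2. *Let $f\colon X\to\mathbb R$ be locally Lipschitzian, $y,z\in X$, $d=z-y$, and $\alpha\in\mathbb R$. Suppose that $\langle p,d\rangle\ne\alpha$ whenever $x\in[y,z]$ and $p\in\partial_af(x)$. If $\langle p_0,d\rangle<\alpha$ for some $p_0\in\partial_af(y)$, then*
$$f(z)-f(y)<\alpha\qquad\text{and}\qquad\langle p,d\rangle<\alpha\quad\forall p\in\partial_af(z).$$

*Proof.* By Lemma 1.1 there are $\eta>0$ and an open set $W\supseteq[y,z]$ such that $|\langle p,d\rangle-\alpha|>\eta$ for $x\in W$ and $p\in\partial_af(x)$. Put $\beta=\alpha-\eta$. Choose $y_k\to y$ and $p_k\in\partial^-f(y_k)$ with $p_k\to p_0$. For large $k$ we have $[y_k,y_k+d]\subseteq W$ and $\langle p_k,d\rangle<\beta$.

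Fix such a $k$ and let $\psi(t)=f(y_k+td)-\beta t$. The subgradient inequality in direction $-d$ gives $\psi(-\tau)>\psi(0)$ for all small $\tau>0$. Take $\tau$ so small that also $[y_k-\tau d,y_k+d]\subseteq W$. If $\psi(1)>\psi(0)$, then $\psi$ has a local minimum in $(-\tau,1)$. By Lemma 1.1 this contradicts the choice of $W$. Hence $f(y_k+d)-f(y_k)\le\beta$, and the first assertion follows as $k\to\infty$.

If some $p\in\partial_af(z)$ had $\langle p,d\rangle>\alpha$, the first assertion applied to $z,y,-\alpha$ would give $f(y)-f(z)<-\alpha$, a contradiction. ∎

Suppose now that $K\subseteq X^*$ is finite, $f$ is locally Lipschitzian, and
$$d_H(K,\partial_af(0))<\varepsilon.\tag{3}$$
By upper semicontinuity there is an open ball $U$ about $0$ such that, for $x\in U$, every element of $\partial_af(x)$ has distance less than $\varepsilon$ from $K$. For $x\in U$ put
$$I(x)=\{q\in K\mid\operatorname{dist}(q,\partial_af(x))<\varepsilon\}.$$
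These sets are nonempty, and $I(0)=K$.

COROLLARY 2.1. *Assume* (3). *Let $y,z\in U$, $d=z-y\ne0$, and $q\in I(y)$. Suppose that*
$$\langle q'-q,d\rangle\ge2\varepsilon\|d\|\qquad\text{whenever }x\in[y,z]\text{ and }q'\in I(x)\setminus\{q\}.$$
*Then $f(z)-f(y)<\langle q,d\rangle+\varepsilon\|d\|$ and $I(z)=\{q\}$.*

*Proof.* Put $\alpha=\langle q,d\rangle+\varepsilon\|d\|$, and let $p\in\partial_af(x)$ with $x\in[y,z]$. If $\|p-q\|<\varepsilon$, then $\langle p,d\rangle<\alpha$. If $\|p-q'\|<\varepsilon$ for some $q'\in K\setminus\{q\}$, then $\langle p,d\rangle>\alpha$. Now apply Lemma 2.2. ∎

The sets that are hard to approximate will consist of the origin and a family of well exposed points around it. The following notion is a variant of Schachermayer's property $\alpha$ [17].

DEFINITION 2.1. Let $\rho,\gamma>0$. A finite set $Q\subseteq B^*\setminus\{0\}$, with support function $h(u)=\max_{q\in Q}\langle q,u\rangle$, is a *$(\rho,\gamma)$-system* if the following hold.

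(S1) $h(u)\ge\rho\|u\|$ for all $u\in X$.

(S2) For each $q\in Q$ there is a unit vector $w_q\in X$ such that $\langle q-q',w_q\rangle\ge\gamma$ for all $q'\in Q\cup\{0\}$ with $q'\ne q$.

The next estimate is the main tool. It involves neither the dimension nor the cardinality of $Q$.

LEMMA 2.3. *Let $Q$ be a $(\rho,\gamma)$-system, and let $s\geq1$ satisfy $h(-u)\le s\,h(u)$ for all $u$. Then*
$$D(Q\cup\{0\})\ge\Big(\frac4\rho+\frac{4+2s}\gamma\Big)^{-1}.\tag{4}$$
*One may always take $s=1/\rho$, and one may take $s=1$ if $Q=-Q$.*

*Proof.* The last sentence follows from (S1) and $Q\subseteq B^*$. Suppose that (3) holds for $K=Q\cup\{0\}$ and some $\varepsilon$ smaller than the right side of (4). Assume $f(0)=0$ and put
$$\kappa=\frac{\varepsilon}{\gamma-2\varepsilon}>0,\qquad\varepsilon'=\kappa(\gamma+2\varepsilon).$$
The bound on $\varepsilon$ says that $(\gamma-(4+2s)\varepsilon)\rho>4\varepsilon\gamma$. Dividing by $\gamma-2\varepsilon$ gives
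$$\big(1-2\kappa(1+s)\big)\rho>2\varepsilon+2\varepsilon'.\tag{5}$$

*Step 1: an approximate supergradient inequality.* We claim that there is a ball $V\subseteq U$ about $0$ such that, for distinct $y,z\in V$, $e=y-z$, and $q\in Q\cap I(y)$,
$$f(z)-f(y)\le-\langle q,e\rangle+\varepsilon'\|e\|+2\kappa\big(h(e)-\langle q,e\rangle\big).\tag{6}$$
To see this, we pass from $y$ to $z$ through the point
$$z'=z-Tw_q,\qquad T=\frac{h(e)-\langle q,e\rangle+2\varepsilon\|e\|}{\gamma-2\varepsilon}>0.$$
Since $T$ is at most a fixed multiple of $\|e\|$, we have $z'\in U$ if $V$ is small enough. Put $d=z'-y=-e-Tw_q$. For $q'\in K\setminus\{q\}$,
$$\langle q'-q,d\rangle\ge\langle q,e\rangle-h(e)+T\gamma=2\varepsilon(\|e\|+T)\ge2\varepsilon\|d\|.$$
The left side is positive, so $d\neq0$. Corollary 2.1 yields
$$f(z')-f(y)\le-\langle q,e\rangle-T\langle q,w_q\rangle+\varepsilon(\|e\|+T).$$
By (S2), all approximate subgradients $p$ at points of $U$ satisfy $\langle p,w_q\rangle<\langle q,w_q\rangle+\varepsilon$. Lemma 2.2 therefore gives
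$$f(z)-f(z')\le T\langle q,w_q\rangle+\varepsilon T.$$
Adding the last two inequalities and inserting the value of $T$ proves (6).

*Step 2: radial slopes.* Let $x=-tu\in V$ with $t>0$ and $\|u\|=1$. Use (6) with $y=0$, $z=x$, and a point of $Q$ at which $h(u)$ is attained. This is allowed because $I(0)=K$. With (S1) and (5) we get
$$f(x)\le-t\big(h(u)-\varepsilon'\big)\le-2\varepsilon t.\tag{7}$$
Next let $q\in Q\cap I(x)$, and use (6) with $y=x$ and $z=0$. Since $h(-u)+\langle q,u\rangle\le(1+s)h(u)$,
$$-f(x)\le t\big(\langle q,u\rangle+\varepsilon'+2\kappa(1+s)h(u)\big).$$
Comparing this with the first inequality in (7), and using (5), we obtain
$$\langle q,u\rangle\ge\big(1-2\kappa(1+s)\big)h(u)-2\varepsilon'>2\varepsilon\qquad\forall q\in Q\cap I(-tu).\tag{8}$$

*Step 3: exclusion of small subgradients.* By (7), $\partial^-f(0)=\emptyset$. Since $0\in I(0)$, the definition of $\partial_af(0)$ then provides a point $y=-tu\in V$, with $t>0$ and $\|u\|=1$, such that $0\in I(y)$. For $0<\tau<t$, inequality (8) lets us apply Corollary 2.1 with $q=0$ and $z=-\tau u$. Thus $f(-\tau u)-f(y)<\varepsilon(t-\tau)$. Letting $\tau\downarrow0$ gives $f(y)\ge-\varepsilon t$, contrary to (7). ∎

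Proposition 2.1 and Lemma 2.3 bound $\delta(n,m)$ from both sides by inradii of polytopes. We use two known estimates for a polytope $P\subseteq B$ with at most $N$ vertices, in which $C_1$ is a universal constant.

- If $n+1\le N\le2n$ and $P\supseteq rB$, then $r\le C_1\sqrt{N-n}/n$ (Tikhomirov [18]).
- If $N\ge2n$, then $(\operatorname{vol}P/\operatorname{vol}B)^{1/n}\le C_1\sqrt{\log(1+N/n)/n}$ (Carl and Pajor [6], Gluskin [9]; see also Bárány and Füredi [1]).

THEOREM 2.2. *There is a universal constant $C$ such that, for all $n\ge1$ and $m\ge n+1$,*
$$\frac1{50}\,\Phi(n,m)\le\delta(n,m)\le C\,\Phi(n,m),\qquad\Phi(n,m)=\min\Big\{1,\sqrt{\frac1n\log\frac m{n+1}}\Big\}.$$
*The lower bound already holds for sets of at most $m$ points.*

*Proof.* For $m=n+1$ all terms vanish, by Theorem 2.1. So let $N=m-1>n$ and write $\Phi=\Phi(n,m)$.

For the upper bound it suffices, by Proposition 2.1, to estimate $r(n,N)$, which is at most $1$. Suppose that a polytope $P\subseteq B$ with at most $N$ vertices contains $p+rB$. If $N\le2n$, apply the first estimate above to $(P-p)/2$, and note that $\log\frac m{n+1}\ge\frac{N-n}{4n}$. If $N>2n$, apply the second to $P$, and note that $\frac m{n+1}\ge2$ and $1+\frac Nn\le(\frac m{n+1})^3$. In both cases $r$ is at most a universal multiple of $\Phi$.

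For the lower bound we split $\mathbb R^n$ into nonzero orthogonal subspaces $E_1,\dots,E_k$ and choose a set $Q_j$ of unit vectors in each $E_j$. We put $Q=\bigcup Q_j$ and $w_q=q$. The projection of $u$ onto $E_j$ is denoted by $u_j$.

*Case 1: $N\le3n$.* Take $k=\min\{N-n,n\}$ and dimensions $n_j=\dim E_j\le\lceil n/k\rceil\le2n/k$. Let $Q_j$ be the vertex set of a regular simplex inscribed in the unit sphere of $E_j$. Then $\#Q=n+k\le N$. Distinct points of $Q$ have nonpositive inner products, so (S2) holds with $\gamma=1$.

The $j$th simplex has inradius $1/n_j$. Hence $|u_j|\le n_jh(u)$, and
$$|u|^2\le h(u)^2\sum_jn_j^2\le\frac{2n^2}k\,h(u)^2.$$
Thus (S1) holds with $\rho=\sqrt{k/2}\,/n$. Lemma 2.3 with $s=1/\rho$ gives $D(Q\cup\{0\})\ge\rho/10$. Finally, $\log\frac m{n+1}\le\frac{N-n}n\le\frac{2k}n$, so $\rho\ge\Phi/2$.

*Case 2: $N>3n$.* Let $\ell$ be the largest integer in $[1,n]$ with $3^\ell\le N/n$. Take $k=\lceil n/\ell\rceil$ subspaces of dimension at most $\ell$. Let $Q_j$ be maximal among the origin-symmetric sets of unit vectors of $E_j$ whose pairwise inner products are at most $1/2$. The open balls of radius $1/2$ about its points are disjoint, so comparing volumes in $E_j$ gives $\#Q_j\le3^\ell$. Hence $\#Q\le n3^\ell\le N$, and (S2) holds with $\gamma=1/2$.

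Maximality gives $h(u)\ge|u_j|/2$ for every $j$. Thus (S1) holds with $\rho=1/(2\sqrt k)\ge\sqrt{\ell/(8n)}$. Lemma 2.3 with $s=1$ gives
$$D(Q\cup\{0\})\ge(4/\rho+12)^{-1}\ge\rho/10.$$
If $\ell<n$, then $\frac m{n+1}\le\frac Nn<3^{\ell+1}\le e^{3\ell}$, and so $\Phi\le\sqrt{3\ell/n}$. The last inequality is trivial if $\ell=n$. Therefore $\rho\ge\Phi/5$. ∎

Thus, as $n\to\infty$, the error $\delta(n,m)$ tends to zero if and only if $\log m=o(n)$. When $m$ is superpolynomial and subexponential, the same tools determine the error asymptotically within a factor of two.

PROPOSITION 2.2. *Let $n\to\infty$, and let $m=m(n)$ satisfy $\log m/\log n\to\infty$ and $\log m/n\to0$. Put $\theta=\sqrt{2\log m/n}$. Then*
$$\big(\tfrac14-o(1)\big)\theta\le\delta(n,m)\le\big(\tfrac12+o(1)\big)\theta.$$

*Proof.* Let $p+rB$ lie in the convex hull of points $q_1,\dots,q_{m-1}\in B$, and let $g$ be a standard Gaussian vector. Taking expectations in $\langle p,g\rangle+r|g|\le\max_i\langle q_i,g\rangle$ gives $r\,\mathbb E|g|\le\sqrt{2\log m}$. Since $\mathbb E|g|\sim\sqrt n$, the upper bound follows from Proposition 2.1.

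Fix $\eta\in(0,1)$ and put $t=(1-\eta)\theta$. Let $Q$ consist of $\lfloor(m-1)/2\rfloor$ independent uniform points of the unit sphere together with their negatives. For a unit vector $u$, the cap $\{q\mid\langle q,u\rangle\ge t\}$ has area at least that of its base. Its normalized measure is therefore at least
$$(2\pi n)^{-1/2}(1-t^2)^{(n-1)/2}=m^{-(1-\eta)^2-o(1)}.$$
For large $n$, the probability that $h(u)<t$ is thus at most $\exp(-m^\eta)$. The sphere has a $(1/n)$-net of at most $(3n)^n$ points. Hence (S1) holds with $\rho=t-1/n$, with probability tending to one.

The probability that two of the independent points have an inner product of modulus above $1/2$ is at most $m^2e^{-n/8}$, which tends to zero. So for large $n$ there is a symmetric $(t-1/n,1/2)$-system with at most $m-1$ points. Lemma 2.3 gives $\delta(n,m)\ge(1-\eta-o(1))\theta/4$, and $\eta$ was arbitrary. ∎

At the first value of $m$ not covered by Theorem 2.1, the upper bound of Proposition 2.1 is exact in every dimension. The proof tracks the sets $I(x)$ rather than the values of $f$.

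THEOREM 2.3. *For every $n\ge1$ one has $\delta(n,n+2)=1/(2n)$. The supremum is attained by the set consisting of the origin and the vertices of a regular simplex inscribed in the unit sphere.*

*Proof.* Let a simplex with vertices $q_0,\dots,q_n\in B$ contain $p+rB$, where $r>0$, and let $\lambda_i$ be its barycentric coordinate functions. Then $\lambda_i(p)\ge r|\nabla\lambda_i|$, so $r\sum|\nabla\lambda_i|\le1$. Differentiating the identity $x=\sum\lambda_i(x)q_i$ and taking traces gives $n=\sum\langle q_i,\nabla\lambda_i\rangle\le\sum|\nabla\lambda_i|$. This proves the classical inequality $r\le1/n$. Proposition 2.1 now yields $\delta(n,n+2)\le1/(2n)$.

For the converse, let $q_0,\dots,q_n$ be unit vectors with $\langle q_i,q_j\rangle=-1/n$ for $i\ne j$. Suppose that (3) holds for $K=\{0,q_0,\dots,q_n\}$ with $\varepsilon<1/(2n)$, and that $f(0)=0$.

For $a=(a_0,\dots,a_n)\in\mathbb R^{n+1}$ put $x(a)=-\sum a_iq_i$. This linear map is onto, and its kernel consists of the constant vectors. Let $\bar a$ be the mean of the $a_i$, and let $\operatorname{osc}a=\max a_i-\min a_i$. Then
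$$\langle q_i,x(a)\rangle=-\frac{n+1}n(a_i-\bar a),\qquad|x(a)|^2=\frac{n+1}n\sum_i(a_i-\bar a)^2\le\frac{(n+1)^2}{4n}(\operatorname{osc}a)^2.\tag{9}$$
Replacing $f$ by $f(\lambda\,\cdot)/\lambda$ with small $\lambda>0$, we may assume that $x(a)\in U$ whenever $\operatorname{osc}a\le1$.

*Step 1.* Call $c\in\mathbb R^{n+1}$ *$i$-peaked* if $\operatorname{osc}c\le1$ and $c_i\ge c_j+1/2$ for all $j\ne i$. For such $c$ and $d=x(c)$, (9) gives
$$\langle q_j-q_i,d\rangle\ge\frac{n+1}{2n}\ge\frac{|d|}{\sqrt n}\ge2\varepsilon|d|\qquad(j\ne i).$$
Since the simplex has inradius $1/n$, we also have $\langle-q_i,d\rangle=\max_j\langle q_j,-d\rangle\ge|d|/n\ge2\varepsilon|d|$. Corollary 2.1 shows that
$$q_i\in I(y)\quad\Rightarrow\quad I(y+tx(c))=\{q_i\},\tag{10}$$
provided that $t>0$ and both points lie in $U$. Taking $y=0$ and for $c$ the $i$th coordinate vector, the same corollary gives
$$I(-tq_i)=\{q_i\},\qquad f(-tq_i)\le-t/2\qquad(0<t\le1).\tag{11}$$
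Since $\sum q_i=0$, it follows that $\partial^-f(0)=\emptyset$.

*Step 2.* We claim that
$$0<\operatorname{osc}a\le1,\quad a_i=\min_la_l\qquad\Rightarrow\qquad q_i\notin I(x(a)).\tag{12}$$
Write $x(a)=tx(b)$, where $t=\operatorname{osc}a$, all $b_l$ lie in $[0,1]$, $b_i=0$, and $b_j=1$ for some $j$. Put $c_i=1$, $c_j=1/2$, and $c_l=(1-b_l)/2$ for the remaining indices. Then $c$ is $i$-peaked and $b+c$ is $j$-peaked. If $q_i\in I(x(a))$, then (10) gives $I(tx(b+c))=\{q_i\}$. But $q_j\in I(0)$, so (10) also gives $I(tx(b+c))=\{q_j\}$. This proves (12).

*Step 3.* Let $a\vee\sigma$ be the vector with coordinates $\max\{a_l,\sigma\}$. We claim that, if $\operatorname{osc}a\le1$ and $0\in I(x(a))$, then
$$I(x(a\vee\sigma))=\{0\}\qquad\text{for }\min_la_l<\sigma<\max_la_l.\tag{13}$$
As the level rises from $\min a_l$ to $\sigma$, the point moves along finitely many segments. On each of them the coordinates in a fixed nonempty proper index set $J$ are minimal, and the displacement is $d=-\tau\sum_{i\in J}q_i\neq0$ with $\tau>0$. By (12), no $q_i$ with $i\in J$ belongs to $I(x)$ at any point $x$ of the segment. For $l\notin J$,
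$$\langle q_l,d\rangle=\tau\,\#J/n\ge|d|/n\ge2\varepsilon|d|.$$
Applying Corollary 2.1 with $q=0$ to the segments in turn proves (13).

Since $0\in I(0)$ and $\partial^-f(0)=\emptyset$, there is a nonconstant $a$ with $\operatorname{osc}a<1$ and $0\in I(x(a))$. By (13) we may assume that $I(x(a))=\{0\}$. Upper semicontinuity then gives $0\in I(x)$ for all $x$ near $x(a)$. After a small perturbation, $a$ therefore has distinct coordinates and still satisfies the hypotheses of (13).

Let $a_j$ be the largest coordinate, and choose $\sigma$ strictly between the two largest. Then $x(a\vee\sigma)=-(a_j-\sigma)q_j$, and (13) contradicts (11). Hence $D(K)\ge1/(2n)$. ∎

COROLLARY 2.2. *For every $n\ge1$ there is a set of $n+2$ points in $\mathbb R^n$ that is not a Kuratowski–Painlevé limit of sets $\partial_af_k(0)$ with functions $f_k\colon\mathbb R^n\to\mathbb R$ of a common Lipschitz modulus. No nonempty compact set with fewer components has this property.*

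So the additional dimension in [11, Theorem 2.1] cannot be dropped in any nonzero finite-dimensional Hilbert space. One might still hope that the error becomes small in high dimensions when it is measured in a suitable norm. To exclude this, we construct systems with universal parameters in every normed space.

We use two results from convex geometry. Let $\mu$ be the uniform probability measure on $B^*$, and identify $X^*$ linearly with $\mathbb R^n$. For $2\le\nu\le n$, let $Z_\nu$ be the convex body with support function
$$h_\nu(w)=\Big(\int|\langle q,w\rangle|^\nu\,d\mu(q)\Big)^{1/\nu}.$$
Paouris [15] proved that $(\operatorname{vol}Z_\nu)^{1/n}\le C\sqrt{\nu/n}\,(\det\operatorname{Cov}\mu)^{1/(2n)}$; see [4, Theorem 2.1] for this formulation. The slicing theorem of Klartag and Lehec [13] states that $(\det\operatorname{Cov}\mu)^{1/(2n)}\le C(\operatorname{vol}B^*)^{1/n}$. Both constants are universal. Hence there is a universal $C_2$ with
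$$\mu(\lambda Z_\nu)\le\big(C_2\lambda\sqrt{\nu/n}\big)^n\qquad(\lambda>0,\ 2\le\nu\le n).\tag{14}$$
In the next proof, the verification of (S1) is a standard argument for random polytopes (compare [8]). The use of $Z_\nu$ to separate random points follows the approach of Brazitikos, Giannopoulos, and Pafis [4] to half-space depth.

LEMMA 2.4. *There are universal constants $\rho_0,\gamma_0>0$ such that, for every $X$, the ball $B^*$ contains a $(\rho_0,\gamma_0)$-system $Q$ with $Q=-Q$.*

*Proof.* Put $\lambda=2e^3$ and fix $\beta\in(0,1]$ with $C_2\lambda\sqrt\beta\le e^{-2}$. For $n\ge2/\beta$ let
$$\nu=\beta n,\qquad M=\lfloor e^\nu\rfloor,\qquad t=\beta/4.$$
Take independent points $q_1,\dots,q_M$ with law $\mu$, and put $Q=\{\pm q_1,\dots,\pm q_M\}$.

For a unit vector $u\in X$ choose $q^*\in B^*$ with $\langle q^*,u\rangle=1$. The set $\{q\in B^*\mid\langle q,u\rangle\ge t\}$ contains
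$$tq^*+(1-t)\{q\in B^*\mid\langle q,u\rangle\ge0\}.$$
Its measure is therefore at least $\frac12(1-t)^n\ge\frac12e^{-\nu/2}$. The unit sphere of $X$ has a $(t/2)$-net of at most $(1+4/t)^n$ points. So (S1) holds with $\rho=t/2$, except with probability at most
$$(1+4/t)^n\exp\big(-\tfrac12Me^{-\nu/2}\big).$$

By (14), the probability that some $q_i$ lies in $\lambda Z_\nu$ is at most $Me^{-2n}\le e^{-n}$. If $q_i\notin\lambda Z_\nu$, let $w_i$ be the first member of a fixed dense sequence of unit vectors that satisfies $\langle q_i,w_i\rangle>\lambda h_\nu(w_i)$. Conditionally on such a $q_i$, Markov's inequality shows that for each $j\ne i$ the estimate
$$|\langle q_j,w_i\rangle|\le\tfrac12\langle q_i,w_i\rangle\tag{15}$$
fails with probability at most $(2/\lambda)^\nu=e^{-3\nu}$. The sum over all pairs is at most $e^{-\nu}$.

The three exceptional probabilities tend to zero as $n\to\infty$, uniformly in the norm. Hence, for $n$ at least some universal $n_0$, there is an outcome for which (S1) holds, all $w_i$ are defined, and (15) holds for all $i\neq j$. For this outcome $\langle q_i,w_i\rangle=h(w_i)\ge t/2$. By (15), condition (S2) then holds with $w_{\pm q_i}=\pm w_i$ and $\gamma=t/4$.

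For $n<n_0$, take an Auerbach basis of $X$, that is, a basis of unit vectors whose coordinate functionals also have norm one. These functionals and their negatives form a $(1/n_0,1)$-system. ∎

THEOREM 2.4. *There is a universal constant $c>0$ such that, for every nonzero finite-dimensional normed space $X$,*
$$c\le\sup\{D(K)\mid K\subseteq B^*\text{ nonempty and compact}\}\le\frac12.$$
*The lower bound already holds for finite sets $K$. For Euclidean spaces it holds with $c=1/20$.*

*Proof.* The upper bound is part of Proposition 2.1. Lemmas 2.3 and 2.4 give the lower bound with $c=(4/\rho_0+6/\gamma_0)^{-1}$. In the Euclidean case, the construction in Case 2 of Theorem 2.2 with $k=1$ gives a symmetric $(1/2,1/2)$-system, for which the right side of (4) equals $1/20$. ∎

The constant $1/2$ is attained for $X=\mathbb R$, by Theorem 2.3. We have not determined the best value of $c$, nor closed the factor of two in Proposition 2.2.
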